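# Convergence rates for the numerical approximation of Dirichlet optimal design problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the optimal choice of the domain in a Poisson–Dirichlet problem, among all open subsets of a bounded convex set of $\mathbb R^N$ which satisfy a volume bound. The sources are bounded, and the cost is $C^{1,1}$ in the state and independent of its gradient. Nothing is assumed about the existence, regularity or topology of optimal shapes. We prove that restricting the domain to a mesh of size $r$ changes the optimal value by $O(r)$ if $N\ge3$, and by $O(|\log r|^{-2}(\log|\log r|)^4)$ if $N=2$. Discretizing the relaxed problem gives $O(r)$ for every $N\geq2$. These rates are optimal, up to the iterated logarithm. When the state is also discretized, by finite differences on the uniform grid of size $h$ which carries the control, the error is $O(h|\log h|)$. This holds for the relaxed problem if $N\ge2$ and for the original one if $N\ge3$.

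**Key words.** Shape optimization, relaxation, error estimates, monotonicity formula, randomized rounding.

**AMS subject classification.** 49M25, 49Q10, 65N15.

## 1 Introduction

This paper concerns the error committed when the optimal domain for a Dirichlet problem is sought on a mesh.

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be open and convex, normalized so that $\overline\Omega\subset(0,1)^N$. Given $\kappa>0$, we want to approximate

$$I=\inf_{\omega\in\mathcal U}\mathcal J(\omega),\qquad \mathcal U=\{\omega\subset\Omega\text{ open}:\ |\omega|\le\kappa\},\qquad \mathcal J(\omega)=\int_\Omega F(x,u)\,dx. \tag{1.1}$$

The state $u\in H^1_0(\omega)^l$, extended by zero, solves $-\Delta u=f$ in $\omega$. The $l$ components of $f$ represent different loads, and they may change sign.

The infimum need not be attained. Minimizing sequences can develop many small holes, which produce a term of order zero in the limit equation ([9], [6]). This leads to relaxed controls $m=(\omega,V)$, with $V\geq0$, whose state solves

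$$-\Delta u+Vu=f\ \text{ in }\omega,\qquad u\in H_0^1(\omega)^l. \tag{1.2}$$

One can therefore discretize either the original problem or the relaxed one. Grid potentials of this kind are used in computations, for instance in [3].

Casado-Díaz, Castro, Luna-Laynez and Zuazua [7] compared these two strategies for the mixture of two materials in one dimension, and proved that the relaxed one converges faster. They also pointed out that no rate was known for the design of Dirichlet domains. For that problem, Chenais and Zuazua [8] had proved convergence of finite elements in the plane, within Šverák's class of domains with a bounded number of holes. Error estimates have since been obtained when the unknown boundary is a regular graph ([14]). We know of none for (1.1), where the competitors may have structure at every scale.

Under the hypotheses of Section 2 we obtain the following results.

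- For $N\ge3$, mesh domains approximate $I$ with an error of order $r$. This order is already attained when the optimal domain is a ball. Thus microstructure does not worsen the rate.
- For $N=2$, the worst error of mesh domains is $|\log r|^{-2}$, up to a power of $\log|\log r|$.
- The relaxed discretization has an error of order $r$ for every $N\ge2$, and this is optimal.
- The first order estimates survive, up to a logarithm, when the state is computed by finite differences on the grid of the control.

The proofs rest on an inequality which holds in every domain. If $w$ is the state for the source $1$, then

$$w\,|\nabla(u/w)|\le C\|f\|_{L^\infty}.$$

We obtain it by applying the monotonicity formula of Alt, Caffarelli and Friedman [1], in the form due to Caffarelli, Jerison and Kenig [10], to the functions $u-\gamma w$ with $\gamma$ constant. It implies that a local modification of the design acts on all loads through essentially one number, its effect on $\int w$. We can then trade the potential for random holes without changing the mean cost to first order.

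The description of a relaxed control through $w$ is due to Dal Maso and Garroni [11]. For nested domains, Bucur [4] bounded the difference of the resolvents by a power of the distance between the functions $w$. Theorem 3.2 below requires no inclusion.

Some definitions and notations:

- $\mathbb T=\mathbb R^N/\mathbb Z^N$, and we regard $\Omega$ as a subset of $\mathbb T$. Integrals without a domain, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_p$ refer to $\mathbb T$.
- The mean value of $\varphi$ on $B$ is $(\varphi)_B$.
- For an operator $T$ we put $\|T\|=\sup\{\langle Tf,g\rangle:|f|,|g|\le1\}$. If $T$ is symmetric, then $\|T\|\le2\sup_{|f|\le1}|\langle Tf,f\rangle|$.
- $C$ and $c$ are positive constants depending only on $N,\Omega,\kappa$ and the data $f,F$. Mesh sizes are always assumed small in terms of the same quantities.

## 2 Discretization and error estimates

### 2.1 The main results

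Throughout the paper $f\in L^\infty(\Omega)^l$, the function $F$ is measurable in $x$, and

$$\operatorname*{ess\,sup}_{x\in\Omega}\|F(x,\cdot)\|_{C^{1,1}(B(0,M))}<\infty,\qquad\forall M>0. \tag{2.1}$$

We denote by $\hat{\mathcal U}$ the set of pairs $m=(\omega,V)$ with $\omega\in\mathcal U$ and $0\le V\in L^\infty$. We define $\mathcal J(m)$ through (1.2).

A *mesh of size $r$* is a finite family of disjoint nonempty open cells $K_i\subset\Omega$, of diameter at most $r$ and with negligible boundaries, whose closures cover $\Omega$. No shape regularity is required. We set

$$\mathcal U^r=\Big\{\omega\in\mathcal U:\ \omega=\Omega\setminus\bigcup_{i\in S}\overline K_i\ \text{ for some }S\Big\},$$

$$\hat{\mathcal U}^r=\big\{(\omega,V):\ \omega\in\mathcal U^r,\ 0\le V\le r^{-2},\ V\text{ constant on each cell}\big\}.$$

By compactness $\mathcal J$ attains its minimum on both sets.

**Theorem 2.1** *For every $N\ge2$,*

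$$0\le\min_{\hat{\mathcal U}^r}\mathcal J-I\le Cr.$$

**Theorem 2.2** *Put $e_N(r)=r$ for $N\ge3$ and $e_2(r)=|\log r|^{-2}(\log|\log r|)^4$. Then*

$$0\le\min_{\mathcal U^r}\mathcal J-I\le Ce_N(r).$$

### 2.2 Optimality

**Proposition 2.3** *Let $\Omega$ be a cube, divided into equal cubes of diameter $r$, and let $l=1$, $f=1$.*

*a) If $N\ge2$, $F(x,s)=-s$, and $\Omega$ contains a ball of volume $\kappa$, then*

$$\min_{\mathcal U^r}\mathcal J-I=\min_{\hat{\mathcal U}^r}\mathcal J-I\ge cr.$$

*b) Let $N=2$, $\kappa=|\Omega|$ and $F(x,s)=|s-u^*(x)|^2$, where $u^*\in H^1_0(\Omega)$ solves $-\Delta u^*+u^*=1$. Then*

$$\min_{\mathcal U^r}\mathcal J-I\ge c|\log r|^{-2}.$$

### 2.3 Direct versus relaxed discretization

In example b), an accuracy $\eta$ requires at least $\exp(c\eta^{-1/2})$ cells without relaxation, while $C\eta^{-2}$ cells suffice with it. For $N\ge3$ the two methods have the same worst-case order.

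The passage from relaxed controls to domains is given by the next result, proved in Section 5.

**Proposition 2.4** *For every $m\in\hat{\mathcal U}$ there is $\omega\in\mathcal U^r$ such that $\mathcal J(\omega)\le\mathcal J(m)+Ce_N(r)$.*

This contains Theorem 2.2. Letting $r\to0$, it also gives $\inf_{\hat{\mathcal U}}\mathcal J=I$, and hence the first inequality of Theorem 2.1.

### 2.4 Finite difference approximation

For $1/h\in\mathbb N$, let $\Lambda=h\mathbb Z^N/\mathbb Z^N$ and let $\Delta_h$ be the $(2N+1)$-point Laplacian. We identify grid functions with functions which are constant on the cubes $Q_x=x+[-h/2,h/2)^N$, $x\in\Lambda$.

An admissible grid control is a pair $(Z,V)$ with $Z\subset\Lambda\cap\Omega$, $h^N\#Z\le\kappa$ and $V:\Lambda\to[0,\infty)$. Its cost is $\int_\Omega F(x,U)\,dx$, where

$$-\Delta_hU(x)+V(x)U(x)=(f)_{Q_x}\ \text{ for }x\in Z,\qquad U=0\ \text{ outside }Z,$$

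and $f$ is extended by zero. Let $\hat I_h$ be the infimum of this cost, and let $I_h$ be its minimum under the restriction $V=0$.

**Theorem 2.5** *We have $|\hat I_h-I|\le Ch|\log h|$ for $N\ge2$, and $|I_h-I|\le Ch|\log h|$ for $N\ge3$. Moreover, from every admissible grid control one can construct an element of $\hat{\mathcal U}$ with the same cost up to $Ch|\log h|$.*

## 3 Estimates which hold for every design

A *design* is a pair $m=(\omega,V)$ with $0\le V\in L^\infty(\mathbb T)$, where either $\omega\subset\Omega$ is open, or $\omega=\mathbb T$ and $V\not\equiv0$. We denote by $R$ its solution operator, by $w=R1$ its torsion function, and by

$$\mathcal E(\varphi,\psi)=\int(\nabla\varphi\cdot\nabla\psi+V\varphi\psi)$$

its energy form. Primes and indices on $m$ are inherited by these objects. Constants may depend on an upper bound for $w$, which will be uniform in all applications.

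From now on $f,g$ denote scalar functions bounded by $1$, and $u=Rf$, $v=Rg$. The resulting estimates are applied to each component of the data. In particular,

$$|\mathcal J(m)-\mathcal J(m')|\le C\|R-R'\|.$$

We use the following standard consequences of the maximum principle and of Harnack's inequality ([13, Chapter 8]).

- **(M1)** We have $|u|\le w$ and $\Delta u^\pm\ge-1$ on $\mathbb T$. If $\varphi\ge0$, then $(-\Delta+V)R\varphi\le\varphi$ on $\mathbb T$. Hence $\int Vw\le1$.
- **(M2)** If $\omega'\subset\omega$ and $V'\ge V$ on $\omega'$, then $R-R'$ preserves positivity, so $\|R-R'\|=\int(w-w')$. If moreover $V'=V$ and $w\le t$ on $\omega\setminus\omega'$, then $w-w'\le t$.
- **(M3)** If $\omega\subset\Omega$, then $w\le C\operatorname{dist}(\cdot,\mathbb T\setminus\Omega)$, because $\Omega$ is convex.
- **(M4)** If $V\le s^{-2}$ on $B(x,2Ms)\subset\omega$, with $M\geq1$, then $s^2+\sup w\le C_M\inf w$ on $B(x,Ms)$.

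**Theorem 3.1** *For every design, the quotient $a=u/w$ satisfies*

$$w(x)w(y)\,|a(x)-a(y)|^2\le C|x-y|^2,\qquad\forall x,y\in\omega. \tag{3.1}$$

*In particular $w|\nabla a|\le C$ in $\omega$. Moreover, for every ball $B$ of radius $s$ there is $\gamma\in[-1,1]$ such that*

$$|u-\gamma w|\le Cs\quad\text{on }B. \tag{3.2}$$

**Proof.** We use [10, Theorem 1.3], whose continuity hypothesis is removed in [5, Theorem 2.8]. If $z_\pm\in H^1(B_1)$ are nonnegative, $z_+z_-=0$ and $\Delta z_\pm\ge-1$, then

$$\prod_\pm\frac1{s^2}\int_{B_s}\frac{|\nabla z_\pm|^2}{|x|^{N-2}}\le C\Big(1+\sum_\pm\int_{B_1}\frac{|\nabla z_\pm|^2}{|x|^{N-2}}\Big)^2,\qquad 0<s<\tfrac12.$$

We apply this, around any point, to the periodic functions $z^\pm$, where $z=(u-\gamma w)/2$ and $|\gamma|\le1$. The right-hand side is bounded, as one sees by testing $\Delta (z^\pm)^2\ge2|\nabla z^\pm|^2-2z^\pm$ with a cut-off of $|x|^{2-N}$.

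Since $z^+z^-=0$, the product of the means of $z^+$ and $z^-$ equals minus their covariance. By Poincaré's inequality, on every ball $B$ of radius $s$,

$$(z^+)_B\,(z^-)_B\le Cs^2\big((|\nabla z^+|^2)_B\,(|\nabla z^-|^2)_B\big)^{1/2}\le Cs^2.$$

Take $B=B(x,2|x-y|)$. The mean value inequality for $\Delta z^\pm\ge-1$ gives

$$z^+(x)\,z^-(y)\le C|x-y|^2.$$

The choice $\gamma=(a(x)+a(y))/2$ yields (3.1).

For (3.2), note that $z\ge0$ when $\gamma=-1$ and $z\le0$ when $\gamma=1$. For some intermediate $\gamma$ we have $\sup_Bz^+=\sup_Bz^-$, and then both are at most $Cs$. □

If $w>0$ on $\mathbb T$ and $-1\le\Delta w\in L^\infty$, then $w$ is the torsion function of the design $(\mathbb T,(1+\Delta w)/w)$. We call its solution operator $R[w]$. Writing test functions as $w\varphi$, we find

$$\langle R[w]f,f\rangle=\max_{\varphi\in H^1(\mathbb T)}\int\big(2fw\varphi-w\varphi^2-w^2|\nabla\varphi|^2\big), \tag{3.3}$$

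with maximizer $a=u/w$.

**Theorem 3.2** *Any two designs satisfy $\|R_0-R_1\|\le C\|w_0-w_1\|_1^{1/2}$.*

**Proof.** The states of $(\omega,V)$ are $L^2$ limits of those of $(\mathbb T,V+n\chi_{\mathbb T\setminus\omega_k})$, where the sets $\omega_k\Subset\omega$ exhaust $\omega$, and first $n$ and then $k$ tends to infinity. So we may assume that both domains equal $\mathbb T$.

Put $\varepsilon=\|w_0-w_1\|_1^{1/2}$. Adding $\varepsilon$ to $w_i$ lowers the potential, so $\|R[w_i+\varepsilon]-R_i\|=\varepsilon$ by (M2). Let $w=(1-t)w_0+tw_1+\varepsilon$. By (3.3),

$$\frac d{dt}\langle R[w]f,f\rangle=\int(w_1-w_0)\big(2fa-a^2-2w|\nabla a|^2\big).$$

Theorem 3.1 gives $w|\nabla a|^2\le C/\varepsilon$. Hence this derivative is at most $C\varepsilon$ in absolute value. □

Next we describe the removal of a closed set $H$. Let $R^H$ correspond to $(\omega\setminus H,V)$, and put

$$S(f,g)=\langle(R-R^H)f,g\rangle,\qquad d=w-w^H,\qquad\tau=S(1,1).$$

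**Lemma 3.3** *We have $\tau=\mathcal E(d,d)$ and $S(f,f)\le\tau$. If $\zeta$ is Lipschitz and equals $1$ near $H$, then*

$$S(f,f)\le\int\big(\zeta^2fu+u^2|\nabla\zeta|^2\big). \tag{3.4}$$

*For $\gamma,\gamma'\in[-1,1]$,*

$$|S(f,g)-\gamma\gamma'\tau|\le\tau^{1/2}\big(S(f-\gamma,f-\gamma)^{1/2}+S(g-\gamma',g-\gamma')^{1/2}\big). \tag{3.5}$$

**Proof.** The function $u^H$ is the $\mathcal E$-orthogonal projection of $u$ on $H^1_0(\omega\setminus H)$. Thus $S(f,g)=\mathcal E(u-u^H,v-v^H)$. Comparing $u^H$ with $(1-\zeta)u$ gives $S(f,f)\le\mathcal E(\zeta u,\zeta u)$, which is (3.4). The bound $S(f,f)\le\tau$ follows from (M2). Finally,

$$S(f,g)-\gamma\gamma'\tau=S(f-\gamma,g)+\gamma S(1,g-\gamma'),$$

and we apply the Cauchy–Schwarz inequality. □

**Lemma 3.4** *If $\omega\subset\Omega$ and $|\omega|\le\kappa+\delta$ with $0<\delta\le\kappa/2$, there is a design $(\omega',V)$ with $\omega'\subset\omega$, $|\omega'|\le\kappa-\delta$ and $\|R-R'\|\le C\delta$.*

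**Proof.** Let $\omega_t=\{x\in\omega:w(x)>t\}$. Testing the equation with $\min(w,t)$ gives $\int_{\omega\setminus\omega_t}|\nabla w|^2\le t$. If $|\omega_t|>\kappa-\delta$, the coarea formula and the isoperimetric inequality imply

$$ct\le\int_{\omega\setminus\omega_t}|\nabla w|\le(2\delta t)^{1/2}.$$

This fails for $t=C\delta$ with $C$ large. We take $\omega'=\omega_t$ and use (M2). □

## 4 Proof of the error estimate for the relaxed problem

Fix points $x_i\in K_i$. For small $\varepsilon\ge r$, let $H_i$ be the union of the closures of the cells which meet $B(x_i,2\varepsilon)$. Then

$$B(x_i,2\varepsilon)\cap\Omega\subset H_i\subset\overline B(x_i,3\varepsilon).$$

We say that a design is *$\varepsilon$-regular* if $V\le\varepsilon^{-2}$ and $\omega$ is obtained from $\Omega$ by removing some of the sets $H_i$.

**Lemma 4.1** *For every $m\in\hat{\mathcal U}$ there is an $\varepsilon$-regular $m'\in\hat{\mathcal U}$ with $\|R-R'\|\le C\varepsilon$. Moreover, $w'\le C\varepsilon$ within distance $3\varepsilon$ of $\mathbb T\setminus\omega'$.*

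**Proof.** By Lemma 3.4 we may suppose $|\omega|\le\kappa-C_0\varepsilon$, with $C_0$ fixed below. Let $\tilde w$ solve

$$-\Delta\tilde w+\varepsilon^{-2}(\tilde w-w)=1\quad\text{on }\mathbb T.$$

Since $(-\Delta+\varepsilon^{-2})(\tilde w-w)=1+\Delta w\ge0$, we have $\tilde w\ge w$ and $\int(\tilde w-w)=\varepsilon^2$. Thus $\tilde w$ is the torsion function on $\mathbb T$ of the potential

$$V'=\varepsilon^{-2}(1-w/\tilde w)\in[0,\varepsilon^{-2}].$$

Theorem 3.2 gives $\|R-R[\tilde w]\|\le C\varepsilon$.

The function $\tilde w-\varepsilon^2$ is the convolution of $w$ with a probability density whose first absolute moment is $C\varepsilon$. By (M3), $\tilde w\le C\varepsilon$ outside $\Omega$.

Define $\omega'$ by removing from $\Omega$ the sets $H_i$ for which $\tilde w(x_i)\le\varepsilon$. By (M4), $\tilde w\le C\varepsilon$ within distance $3\varepsilon$ of $\mathbb T\setminus\omega'$, and $\tilde w\ge c\varepsilon$ on $\omega'$. The first property and (M2) give the required estimates for $m'=(\omega',V')$. The second gives

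$$|\omega'\setminus\omega|\le\frac1{c\varepsilon}\int(\tilde w-w)=\frac\varepsilon c.$$

We take $C_0=1/c$. □

**Proof of Theorem 2.1.** Let $(\omega,V)$ be a design furnished by Lemma 4.1 with $\varepsilon=r$. For a cellwise constant $V'\in[0,r^{-2}]$, let $w'$ be the torsion function of $(\omega,V')$. Brouwer's theorem, applied to the map

$$V'\mapsto\Big(\int_{K_i}ww'V\Big/\int_{K_i}ww'\Big)_{K_i\subset\omega},$$

provides $V'$ such that

$$\int_{K_i}ww'V=\int_{K_i}ww'V',\qquad\forall K_i\subset\omega. \tag{4.1}$$

We estimate $\langle(R-R')f,g\rangle=\sum_i\int_{K_i}uv'(V'-V)$ cell by cell.

If $B(x_i,2r)\not\subset\omega$, then $w\le Cr$ on $K_i$. By (4.1) the contribution of $K_i$ is at most

$$2\int_{K_i}ww'V'\le Cr\int_{K_i}w'V'.$$

Otherwise we use (3.2), which gives $|uv'-\gamma\gamma'ww'|\le Cr(w+w')$ on $K_i$ for some $\gamma,\gamma'$. By (4.1) the contribution is at most $Cr\int_{K_i}(w+w')(V+V')$. By (M4), each of $w,w'$ is comparable to a constant on $K_i$, so (4.1) shows that $\int_{K_i}V$ and $\int_{K_i}V'$ are comparable. Hence the contribution is at most $Cr\int_{K_i}(wV+w'V')$.

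Summing and using (M1), we get $\|R-R'\|\le Cr$. □

## 5 Proof of the error estimates for the unrelaxed problem

We prove Proposition 2.4.

### 5.1 The case $N\ge3$

By Lemma 4.1 we may start from an $r$-regular design $(\omega_0,V_0)$. We let the potential decay to zero, and compensate by creating holes at random.

Consider any $r$-regular design $m$ and a cell $K_i\subset\omega$. Let $m^i=(\omega\setminus H_i,V)$, and let $S_i,d_i,\tau_i$ be the quantities of Lemma 3.3 for $H=H_i$. Put

$$s_i=\sup_{K_i}w,\qquad q_i=\int_{K_i}Vw,\qquad q=\sum_iq_i\le1,\qquad\lambda_i=\frac1{\tau_i}\int_{K_i}Vw^2\le\frac{s_iq_i}{\tau_i}.$$

Define $m_t=(\omega_t,e^{-t}V_0)$, where $\omega_t$ jumps to $\omega_t\setminus H_i$ at the rate $\lambda_i(m_t)$. This is a Markov chain with finitely many states and with rates continuous in $t$. Every $m_t$ is $r$-regular and admissible. For the functionals $\Phi=\mathcal J$ and $\Phi=q$ we have $\frac d{dt}\mathbb E\Phi(m_t)=\mathbb E\,\mathcal G\Phi(m_t)$, where

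$$\mathcal G\Phi(m)=\frac d{ds}\Big|_{s=0}\Phi(\omega,e^{-s}V)+\sum_i\lambda_i\big(\Phi(m^i)-\Phi(m)\big).$$

The derivative of $R$ with respect to $s$ is $RVR$.

**Lemma 5.1** $|\mathcal G\mathcal J|\le Crq$.

**Proof.** Sobolev's inequality gives

$$\int_{B(x_i,5r)}d_i^2\le Cr^2\tau_i. \tag{5.1}$$

Since $d_i=w$ on $B(x_i,2r)$ and $\Delta w\ge-1$, it follows that

$$s_i\le Cr^{1-N/2}\tau_i^{1/2}+Cr^2. \tag{5.2}$$

The function $d_i\geq0$, extended by zero, is subharmonic in $\mathbb R^N\setminus H_i$. By (5.1) and the maximum principle,

$$d_i(x)\le C\tau_i^{1/2}r^{N/2-1}|x-x_i|^{2-N}\qquad\text{for }|x-x_i|\ge4r.$$

Consequently

$$\|d_i\|_2^2\le C\tau_i\Big(r^2+r^{N-2}\int_r^{\sqrt N}s^{3-N}ds\Big)\le Cr\tau_i. \tag{5.3}$$

Choose $\gamma,\gamma'$ as in (3.2) for $u,v$ on $B(x_i,5r)$. By (3.4), with a cut-off between the radii $4r$ and $5r$, we have $S_i(f-\gamma,f-\gamma)\le C\min(r^N,\tau_i)$, and similarly for $g-\gamma'$. From (3.5) and (5.2),

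$$\lambda_i|S_i(f,g)-\gamma\gamma'\tau_i|\le Cq_is_i\min(r^{N/2}\tau_i^{-1/2},1)\le Crq_i.$$

Also $|uv-\gamma\gamma'w^2|\le Crw$ on $K_i$. The definition of $\lambda_i$ now gives

$$\Big|\int_{K_i}Vuv-\lambda_iS_i(f,g)\Big|\le Crq_i. \tag{5.4}$$

Expand $\mathcal J(m^i)-\mathcal J(m)$ by Taylor's formula. The linear terms of $\mathcal G\mathcal J$ are sums of the expressions in (5.4), where $f$ and $g$ are bounded multiples of the components of the source and of $\partial_sF(\cdot,u)$. Since $|u-u^i|\le Cd_i$, the remainder is at most $C\sum_i\lambda_i\|d_i\|_2^2$. By (5.3) this is at most $Crq$. □

**Lemma 5.2** $\mathcal Gq\le-cq$.

**Proof.** Let $p=RV$, the state with source $V$, and let $z=1-p$. Then $0\le p\le1$ and

$$\mathcal Gq=-\sum_i\Big(\int_{K_i}Vwz+\lambda_i\int Vd_i\Big).$$

We show that each parenthesis is at least $cq_i$. By (M1), $(-\Delta+r^{-2})z\ge0$ on $\mathbb T$. Also $(-\Delta+V)z=0$ in $\omega$.

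Suppose that $B(x_i,8r)\not\subset\omega$. Since $m$ is $r$-regular and $\Omega$ is convex, $B(x_i,Cr)$ contains a ball of radius $r$ disjoint from $\omega$. There $z=1$. The weak Harnack inequality gives $z\ge c$ on $K_i$, which is enough.

Suppose now that $B(x_i,8r)\subset\omega$. By Harnack's inequality, either $z\ge c$ on $K_i$, and we conclude as before, or $z\le1/2$ on $B(x_i,4r)$. In the latter case $p\ge1/2\ge cw/s_i$ on that ball, by (M4). In $\omega$, the distribution $\nu=(-\Delta+V)d_i$ is a nonnegative measure supported in $H_i$. Hence

$$\int Vd_i=\int p\,d\nu\ge\frac c{s_i}\int w\,d\nu=\frac{c\tau_i}{s_i}.$$

Therefore $\lambda_i\int Vd_i\ge cs_i^{-1}\int_{K_i}Vw^2\ge cq_i$, again by (M4). □

Lemma 5.2 gives $\mathbb Eq(m_t)\le e^{-ct}$. By Lemma 5.1, $|\mathbb E\mathcal J(m_t)-\mathcal J(m_0)|\le Cr$ for all $t$. The decreasing family $\omega_t$ is eventually equal to some $\omega_\infty\in\mathcal U^r$, and $\mathcal J(m_t)\to\mathcal J(\omega_\infty)$ boundedly. Thus

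$$|\mathbb E\mathcal J(\omega_\infty)-\mathcal J(m_0)|\le Cr,$$

which proves Proposition 2.4 for $N\ge3$. □

### 5.2 The case $N=2$

In the plane a single cell can have capacity of order $1/|\log r|$. We first collect the potential into lumps of about this mass, and then replace each lump by a hole. The lumps are merged two at a time, an idea taken from pivotal sampling [12]. Put

$$n=|\log r|,\qquad L=\log n,\qquad\varepsilon=n^{-2},\qquad\delta=\varepsilon^4,\qquad\rho=\delta^4.$$

For $y_j\in\delta\mathbb Z^2$, let $\psi_j$ be the uniform probability density on $B(y_j,\rho)$. We use the standard planar estimates

$$|\langle\psi_j,\varphi\rangle-(\varphi)_B|^2\le CL\int_B|\nabla\varphi|^2,\qquad0\le R\psi_j\le CL,\qquad\|R\psi_j\|_2\le C. \tag{5.5}$$

The first holds for discs $B\supset B(y_j,\rho)$ of bounded radius. The others hold for designs in $\Omega$, by comparison with the logarithmic kernel.

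*Step 1. Concentration of the potential.* By Lemma 4.1 we may assume that $(\omega,V)$ is $\varepsilon$-regular. Call $y_j$ a *site* if $B(y_j,\delta)\subset\omega$. Let $Q_j$ be the square of side $\delta$ centered at $y_j$. Set $V'=\sum\theta_j\psi_j$, where the sum runs over the sites and $\theta_j=\int_{Q_j}V\le\delta^2\varepsilon^{-2}$.

The function $\varphi=uv'\in H^1_0(\omega)$ satisfies $\|\nabla\varphi\|_2\le C$, and

$$\Big|\int_{Q_j}\varphi(V'-V)\Big|\le C\delta^2\varepsilon^{-2}L^{1/2}\|\nabla\varphi\|_{L^2(B(y_j,3\delta))}.$$

For a site this follows from (5.5). For the other $y_j$, note that every point outside $\omega$ lies within distance $r$ of a disc of radius $\varepsilon$ disjoint from $\omega$. Hence $\varphi$ vanishes on a fixed proportion of $B(y_j,3\delta)$, and Poincaré's inequality applies. Summing over $j$, we get $\|R-R'\|\le CL^{1/2}\delta\varepsilon^{-2}\le C\varepsilon$.

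From now on the potential is $\sum\theta_j\psi_j$ with $\theta_j\le4A/n$. The constant $A$ is fixed in Step 4.

*Step 2. The effect of one or two sites.* Let $U=\theta_1\psi_1+\theta_2\psi_2$ be the potential at two sites, and let $m^0$ be the design with $U$ deleted. Then

$$R^0-R=R^0(U-URU)R^0,\qquad(U-URU)w^0=Uw.$$

Let $G\ge0$ be the kernel of $R$, and put $a=u^0/w^0$, $b=v^0/w^0$. The two identities give

$$\langle(R^0-R)f,g\rangle=\int U\frac w{w^0}u^0v^0+\frac12\iint G(x,y)(Uw^0)(x)(Uw^0)(y)\big(a(x)-a(y)\big)\big(b(x)-b(y)\big).$$

By (3.1), the last term is at most $CD^2\langle U,RU\rangle\le CD^2n^{-2}L$ in absolute value, where $D=\operatorname{diam}\operatorname{supp}U$. The potential of $m^0$ vanishes on $B(y_i,\delta/2)$, so $|\nabla u^0|,|\nabla v^0|\le C/\delta$ on $B(y_i,\delta/4)$. Therefore

$$\|u-u^0+t_1\Phi_1^0+t_2\Phi_2^0\|_1\le C\big(D^2n^{-2}L+\rho/\delta\big), \tag{5.6}$$

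where

$$t_i=\theta_i\langle\psi_i,w/w^0\rangle\le\theta_i,\qquad\Phi_i^0=\langle\psi_i,u^0\rangle R^0\psi_i.$$

If $\theta_2=0$, the error in (5.6) is $C\rho/\delta$. In that case $w^0-w=R^0(Uw)\le C\theta_1Lw^0$ on $B(y_1,\rho)$, by (5.5) and (M4). So $t_1\ge\theta_1/2$. By continuity, each value $t_1\in[0,2A/n]$ is produced by some $\theta_1\in[t_1,2t_1]$.

*Step 3. Merging.* Call a site *active* if $0<\theta_j<A/n$. Suppose there are $M\ge2$ active sites. For each of them let $j'$ be a nearest other active site, at distance $D_j$. A site equals $j'$ for at most six indices $j$.

The discs $B(y_j,D_j/2)$ are disjoint, so $\sum D_j^2\le C$. Sorting the radii into dyadic classes, we also see that each point lies in at most $CL$ of the discs $B(y_j,2D_j)$. With (5.5), this gives

$$\sum_j\langle\psi_j-\psi_{j'},\varphi\rangle^2\le C\min\big(L^2\|\nabla\varphi\|_2^2,\ \rho^{-2}\|\varphi\|_2^2\big).$$

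Apply this to the normalized eigenfunctions of the design, whose $k$-th eigenvalue is at least $ck$. We obtain

$$\sum_j\|R(\psi_j-\psi_{j'})\|_2^2\le C\sum_k\min\big(L^2k^{-1},\rho^{-2}k^{-2}\big)\le CL^3.$$

Recall also that $\int Vw\le1$. By averaging, some pair $(j,j')$, which we rename $(1,2)$, satisfies

$$D^2+\int Uw\le\frac CM,\qquad\langle\psi_1-\psi_2,w\rangle^2+|\langle\psi_1-\psi_2,u\rangle|^2+\|R(\psi_1-\psi_2)\|_2^2\le\frac{CL^3}M,$$

where $u$ is now the vector state. Thus $\Phi_i=\langle\psi_i,u\rangle R\psi_i$ satisfies $\|\Phi_1-\Phi_2\|_2^2\le CL^3/M$.

The same bound holds for $\Phi_1^0-\Phi_2^0$. Indeed, $R^0-R=R^0UR$ and (5.5) give

$$\|\Phi_i^0-\Phi_i\|_2\le CL\int Uw+CL(\theta_1+\theta_2)\langle\psi_i,w\rangle\le CL\int Uw+\frac{CL}n|\langle\psi_1-\psi_2,w\rangle|.$$

Let $t=t_1+t_2<2A/n$. By Step 2, for $i=1,2$ we can replace $U$ by a potential at the site $i$ alone so that the state is $u^0-t\Phi_i^0$, up to $C\rho/\delta$ in $L^1$. By (5.6), the present state is close to a convex combination of these two functions.

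By (2.1), on uniformly bounded functions the cost is Lipschitz in $L^1$ and has a Lipschitz derivative in $L^2$. Hence one of the two replacements raises the cost by at most

$$Ct^2\|\Phi_1^0-\Phi_2^0\|_2^2+C\big(D^2n^{-2}L+\rho/\delta\big)\le C\Big(\frac{L^3}{n^2M}+\frac\rho\delta\Big).$$

Each such operation reduces $M$, and initially $M\le C\delta^{-2}$. The total increase is therefore at most $Cn^{-2}L^4$. If one active site remains, the same argument lets us move its parameter $t_1$ to $0$ or to $A/n$, at a cost $Cn^{-2}$. All nonzero $\theta_j$ now lie in $[A/n,4A/n]$.

*Step 4. From sites to holes.* We treat the remaining sites one by one. Delete the potential at the site $j$ to obtain $m^0$. Let $t\in[A/(2n),4A/n]$ be its parameter from Step 2, and put

$$w_j=\langle\psi_j,w^0\rangle\ge c\delta^2,\qquad\gamma=\langle\psi_j,u^0\rangle/w_j,\qquad\gamma'=\langle\psi_j,v^0\rangle/w_j.$$

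By (5.6), $\langle(R^0-R)f,g\rangle=\gamma\gamma'tw_j^2+O(\rho/\delta)$.

For $r^{1/2}\le s\le\rho$, remove from $m^0$ the closures of the cells which meet $B(y_j,s)$. Let $S_s,\tau_s$ be as in Lemma 3.3. On $B(y_j,4\rho)$ we have $|u^0-\gamma w^0|+|v^0-\gamma'w^0|\le C\rho/\delta$. Hence (3.4) and (3.5) give

$$S_s(f,g)=\gamma\gamma'\tau_s+O(\rho/\delta).$$

It remains to match $\tau_s$ with $tw_j^2$.

A logarithmic cut-off in (3.4), between the radii $2r^{1/2}$ and $\rho$, gives $\tau_{r^{1/2}}\le C_1w_j^2/n$, with $C_1$ independent of $A$. On the other hand, (5.5) applied to $d$ gives $\tau_\rho\ge cw_j^2/L$. With $A=2C_1$, the number $tw_j^2$ lies between these two values.

After the removal, the torsion function is at most $C\log^+(|x-y_j|/s)$, by comparison. So by (M2), increasing $s$ by at most $r$ changes $\tau_s$ by at most $Cr^{1/2}$. Thus some $s$ satisfies $|\tau_s-tw_j^2|\le Cr^{1/2}\le C\rho/\delta$.

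Replacing the site by this hole changes the cost by at most $C\rho/\delta$. After at most $C\delta^{-2}$ replacements we reach an element of $\mathcal U^r$, with a further error $C\delta$. This proves Proposition 2.4 for $N=2$. □

## 6 Two examples

**Proof of Proposition 2.3 a).** A potential lowers $w$, so the two discrete minima coincide. Let $T(\mu)=c_N\mu^{1+2/N}$ be the value of $\int w$ for a ball of volume $\mu$. The Saint-Venant inequality ([16]) states that $\int w\le T(|\omega|)$. Thus $I=-T(\kappa)$.

Let $P$ be the perimeter of the ball of volume $\kappa$, and let $\lambda=\kappa/P$. Then $T'(\kappa)=\lambda^2$. The cube of the same volume has a larger perimeter, so $2N\kappa^{1-1/N}=(1+3\eta)P$ for some $\eta>0$.

Take $\omega\in\mathcal U^r$. Put $t=\theta r$, with $\theta$ a small constant, and $\mu=|\{w>t\}|$. Consider a line parallel to the $i$-th axis which meets $\{w>t\}$. For almost every such line, $w$ passes between the values $0$ and $t$ on two disjoint intervals. Each of them has its zero end on a mesh hyperplane orthogonal to the line.

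Keeping that end, shorten each interval if necessary to the length $2t/\lambda$. Whether or not it is shortened, on each interval

$$\int(|\partial_iw|^2+\lambda^2)\,dx_i\ge2\lambda t.$$

Discard the lines which lie within distance $2t/\lambda$ of a mesh hyperplane parallel to them. They have measure at most $C\theta$. The remaining intervals in different directions are disjoint.

By the Loomis–Whitney inequality, the measures of the $N$ coordinate projections of $\{w>t\}$ add up to at least $N\mu^{1-1/N}$. Hence

$$t\kappa+\lambda^2(\kappa-\mu)\ge\int_{\{0<w<t\}}(|\nabla w|^2+\lambda^2)\ge2\lambda t\big(2N\mu^{1-1/N}-C\theta\big).$$

Suppose $\lambda^2(\kappa-\mu)\le(1+\eta)t\kappa$. The left-hand side is then at most $(2+\eta)t\kappa$. The right-hand side is at least $(2+4\eta)t\kappa$ for small $\theta$ and $r$, a contradiction.

So $\lambda^2(\kappa-\mu)>(1+\eta)t\kappa$. Since $(w-t)^+$ is the torsion function of $\{w>t\}$,

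$$\int w\le t\kappa+T(\mu)\le T(\kappa)-\eta\kappa t+Ct^2\le T(\kappa)-cr.\qquad\square$$

**Proof of Proposition 2.3 b).** The function $u^*$ is the state of $(\Omega,1)$, so $I=0$ by Proposition 2.4. For $\omega\in\mathcal U^r$, put $z=w-u^*$ and $\nu=1+\Delta w\ge0$. Then $\nu=0$ in $\omega$ and $\Delta z=\nu-u^*$ in $\Omega$.

Fix a square $Q\Subset\Omega$, so that $u^*\ge c$ on $Q$. Let $B$ be a disc of radius $\delta=(\theta/|\log r|)^{1/2}$ with $4B\subset Q$. We claim that $(|z|)_{4B}\ge c\delta^2$ if $\theta$ is a small constant.

If $B\subset\omega$, this follows by testing $\Delta z=-u^*$ with a cut-off supported in $B$.

Otherwise $w$ vanishes on a disc $B(y,cr)\subset2B$. Integrating $\Delta w\le\nu$ in polar coordinates gives

$$(w)_{B(y,\delta)}\le C|\log r|\,\nu(3B).$$

So either $(|z|)_{4B}\ge c$, or $\nu(3B)\ge c/|\log r|$. In the second case, a cut-off between $3B$ and $4B$ yields

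$$C(|z|)_{4B}\ge\nu(3B)-C\delta^2\ge\delta^2.$$

This proves the claim. Summing over disjoint discs $4B$, we get $\|z\|_1\ge c/|\log r|$. Finally, $\mathcal J(\omega)\ge\|z\|_1^2$. □

## 7 Solving the state equation by finite differences

Properties (M1) and (M2) hold on the grid. So does (M3), with the distance increased by $h$. A grid function $W>0$ with $\Delta_hW\ge-1$ is the torsion function of $(\Lambda,(1+\Delta_hW)/W)$, whose solution operator we call $R_h[W]$. We write $\varphi^*(y)$ for the supremum of $|\varphi|$ on the cube of side $6h$ centered at $y$.

**Lemma 7.1** *Let $w\in C^2(\mathbb T)$ satisfy $h\le w\le C$, $\Delta w\ge-1$ and $h|\nabla w|\le Cw$. Let $W$ satisfy $h\le W\le Cw$ and $\Delta_hW\ge-1$ on $\Lambda$. If*

$$h^N\sum_\Lambda|W-w|+h^2\int(\nabla^2w)^*\le Ch^2|\log h|, \tag{7.1}$$

*then $\|R[w]-R_h[W]\|\le Ch|\log h|$.*

**Proof.** Define

$$\eta=(W-w)^*+h^2(\nabla^2w)^*+h^2|\nabla w|^2/w,$$

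where the first supremum is taken over nodes. We have $\int|\nabla w|^2/w=-\int\Delta w\log(w/h)\le C|\log h|$. Hence $\int\eta\le Ch^2|\log h|$. Also $\|\nabla w\|_2\le C$ and $\|W-w\|_1\le Ch$.

For an edge $e=(x,x')$ with midpoint $x_e$, put $c_e=W(x)W(x')$ and $\bar c_e=w(x_e)^2$. Let $D_e$ be the difference quotient along $e$. As in (3.3),

$$\langle R_h[W]f,f\rangle=\max_A\Big\{\int(2fWA-WA^2)-h^N\sum_ec_e|D_eA|^2\Big\}. \tag{7.2}$$

By Taylor's formula, on the cube of side $6h$ around $y$, the functions $w^{\pm2}$ are affine and $c_e=\bar c_e$, up to relative errors $C\eta(y)/w(y)\le C\eta(y)/h$.

Let $\beta_j$ be the $j$-fold convolution of $h^{-1}\chi_{(-h/2,h/2)}$, and let $b(y)=\prod_i\beta_3(y_i)$. Define $b_i^+$ and $b_i^-$ by replacing the $i$-th factor by $\beta_4$ and $\beta_2$ respectively. As $e$ runs over the edges in the direction $i$, the weights $h^Nb_i^\pm(x_e-y)$ reproduce affine functions at $y$.

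*Lower bound.* Take $A=b*a$ at the nodes. Then $D_eA=(b_i^+*\partial_ia)(x_e)$. Jensen's inequality and $w|\nabla a|\le C$ give

$$h^N\sum_ec_e|D_eA|^2\le\int w^2|\nabla a|^2+\frac Ch\int\eta.$$

Since $w|A-a|\le Ch$, the other terms of (7.2) and (3.3) differ by $O(h)$. Thus $\langle R_h[W]f,f\rangle\ge\langle R[w]f,f\rangle-Ch|\log h|$.

*Upper bound.* Let $A$ be the maximizer in (7.2). Then $|A|\le1$, and $U=WA$ is the discrete state. Put $\sigma=w^2\nabla a$ and $\sigma_e=(b_i^-*\sigma_i)(x_e)$, so that $|\sigma_e|\le Cw(x_e)$. Jensen's inequality gives

$$h^N\sum_e\frac{\sigma_e^2}{\bar c_e}\le\int w^2|\nabla a|^2+\frac Ch\int\eta. \tag{7.3}$$

We claim that, for $e=(x,x')$ and $y\in Q_x$,

$$2\sigma_eD_eA-c_e|D_eA|^2\le\sigma_e^2/\bar c_e+C\eta(y)/h. \tag{7.4}$$

If $c_e\ge\bar c_e/2$, this follows by bounding the left-hand side by $\sigma_e^2/c_e$. Otherwise $\eta(y)\ge cw(y)$, and we use $|D_eA|\le2/h$.

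The discrete divergence of $(\sigma_e)$ is $b*\operatorname{div}\sigma=b*(u-wf)$. Therefore

$$h^N\sum_e\sigma_eD_eA=h^N\sum_\Lambda A\;b*(wf-u)=\int fU-\int Au+O(h). \tag{7.5}$$

In the last equality we first replace $b*(wf)$ by $W\,b*f$. We then use that $\nabla u$ and the discrete gradient of $U$ are bounded in $L^2$.

Inserting (7.3)–(7.5) in (7.2), we obtain

$$\langle R_h[W]f,f\rangle\le\int\big(w(2Aa-A^2)+w^2|\nabla a|^2\big)+Ch|\log h|.$$

The integral is at most $\int(wa^2+w^2|\nabla a|^2)=\langle R[w]f,f\rangle$. □

**Proof of Theorem 2.5.** *Step 1. Two positive kernels.* Let $\Gamma(|x|)$ be the fundamental solution of $\Delta$ in $\mathbb R^N$. For $\ell=C_0h$ put

$$\Psi=b*\Gamma\big((\ell^2+|\cdot|^2)^{1/2}\big),\qquad P=\Delta\Psi,\qquad P_h=\Delta_h\Psi.$$

The Laplacian of $\Gamma((\ell^2+|x|^2)^{1/2})$ is a positive multiple of $\ell^2(\ell^2+|x|^2)^{-(N+2)/2}$. Its fourth derivatives are bounded by $C(\ell+|x|)^{-N-2}$. Hence $|P_h-P|\le P/2$ once $C_0$ is fixed large enough.

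Both kernels have integral $1$ and are comparable to $h^2(h+|x|)^{-N-2}$. Their derivatives of order $j$ are bounded by $Ch^2(h+|x|)^{-N-2-j}$. Thanks to the factor $b$, we have $h^N\sum_{x\in h\mathbb Z^N}P(\cdot-x)=1$.

The fundamental solution $\Gamma_h$ of $\Delta_h$, with a suitable additive constant if $N=2$, satisfies $|\Gamma_h-\Gamma|\le Ch^2|x|^{-N}$ for $x\neq0$ ([15, Theorems 4.3.1 and 4.4.4]). So for each fixed ball $B$,

$$\int_B|\Psi-\Gamma|+h^N\sum_{B\cap h\mathbb Z^N}|\Psi-\Gamma_h|+h^2\int_B(\nabla^2\Psi)^*\le Ch^2|\log h|. \tag{7.6}$$

*Step 2. From the continuum to the grid.* Let $m\in\hat{\mathcal U}$. By Lemma 3.4 we may assume $|\omega|\le\kappa-C_1h|\log h|$, with $C_1$ large. Put $\tilde w=h+P*w$ and $W=\tilde w|_\Lambda$. Then

$$\Delta\tilde w=P*\Delta w\ge-1,\qquad\Delta_hW=P_h*\Delta w\ge-1.$$

Regard $w$ for a moment as a compactly supported function in $\mathbb R^N$. Then $\Delta w$ is a measure of total variation at most $2$, and

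$$P*w-w=(\Psi-\Gamma)*\Delta w,\qquad\nabla^2(P*w)=\nabla^2\Psi*\Delta w.$$

We use (7.6) on a large ball and the decay of $P$ outside it, and then periodize. This gives $\|P*w-w\|_1\le Ch^2|\log h|$, as well as (7.1) for $\tilde w$ and $W$. Theorem 3.2, (M2) and Lemma 7.1 yield $\|R-R_h[W]\|\le Ch|\log h|$.

By (M3) and $h|\nabla\tilde w|\le C\tilde w$, there is a constant $M$ such that $\tilde w\le Mh$ outside $\Omega$, and $\tilde w\ge2h$ on every cube $Q_x$ which meets $\{\tilde w>Mh\}$. Restrict the grid design to $Z=\{W>Mh\}\subset\Omega$. By (M2) the solution operator changes by at most $Mh$. Moreover,

$$h^N\#Z\le|\omega|+h^{-1}\|P*w-w\|_1\le\kappa.$$

Thus $\hat I_h\le I+Ch|\log h|$.

*Step 3. From the grid to the continuum.* Let $W_0$ be the torsion function of an admissible $(Z,V)$, extended periodically. Put

$$W=W_0+h,\qquad\tilde w=h+h^N\sum_{x\in h\mathbb Z^N}W_0(x)P_h(\cdot-x).$$

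By (M2), $R_h[W]$ is at distance $h$ from the solution operator of $(Z,V)$. We have $W\le C\tilde w$ on $\Lambda$, and

$$\Delta\tilde w=h^N\sum_x\Delta_hW_0(x)P(\cdot-x)\ge-1.$$

Since $h^N\sum_\Lambda|\Delta_hW_0|\le2$, estimate (7.1) follows as in Step 2, with $\Gamma_h$ in place of $\Gamma$. So Lemma 7.1 applies.

Choose $M$ as before, and restrict the design of $\tilde w$ to $\omega=\{\tilde w>Mh\}\subset\Omega$. This costs at most $Mh$. If $\omega$ meets $Q_x$ and $x\notin Z$, then $\tilde w(x)-W(x)\ge h$. By (7.1), $|\omega|\le\kappa+Ch|\log h|$. Lemma 3.4 now provides the required element of $\hat{\mathcal U}$. In particular $I\le\hat I_h+Ch|\log h|$.

*Step 4. Rounding on the grid, for $N\ge3$.* Let $G$ be the inverse matrix of $-\Delta_h+V$ on $Z$, extended by zero. As in Section 5.1, let the potential decay like $e^{-t}$. Remove each node $x$ at the rate $V(x)G(x,x)$.

The decay contributes $GVG$ to the derivative of $G$. The removal of $x$ subtracts $G(\cdot,x)G(x,\cdot)/G(x,x)$. Hence $G$ is an exact martingale. This identity is closely related to the determinantal law of the roots of a random spanning forest ([2]).

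With $W$ the current torsion function, it follows that $q=h^N\sum VW$ has expectation at most $e^{-t}$. The linear terms in the generator of the cost vanish, and the remainder is at most

$$Ch^N\sum_{x\in Z}V(x)W(x)^2\sum_{y\in Z}\frac{G(y,x)^2}{G(x,x)}.$$

By comparison with $\Gamma_h$, we have $G(x,x)\le Ch^2$ and $G(y,x)\le C(1+|x-y|/h)^{2-N}G(x,x)$. The inner sum is therefore at most $Ch$, and the remainder is at most $Chq$. Integrating in time, we conclude that $0\le I_h-\hat I_h\le Ch$. □

## 8 Some remarks about the scope of the results

**Remark 8.1** The estimates compare optimal values, and the proofs turn almost optimal discrete controls into almost optimal domains. They do not address the computation of a global discrete minimizer. In Theorem 2.5, the almost optimal domain is obtained from Step 3 of its proof followed by Proposition 2.4. We do not claim that a minimizer $Z$ for $I_h$, read directly as a union of cubes, is almost optimal.

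**Remark 8.2** Our constructions create holes, so they give no rate under the topological restriction of [8]. Costs depending on $\nabla u$ are not covered either. We do not know whether the factor $(\log|\log r|)^4$ in Theorem 2.2 can be removed.
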